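# A Worst-Case Barrier for Higher-Order Repulsion in Soft Quality-Diversity

Claude

*Autonomous unpublished manuscript*

## Abstract

The SQUAD algorithm of Hedayatian and Nikolaidis replaces the Soft QD Score with a pairwise repulsion, and its authors propose richer interactions as a way to improve it. We prove a limit on this approach. Call an objective *repulsive of order $k$* if it charges every group of $k$ solutions a nonnegative penalty that does not increase when their behaviors move apart. Let the population size $N$ be a large power of two, the dimension at least $C\log_2 N$, and $k\le N^c$, for suitable constants $c,C>0$. For every such objective we construct a finite, equal-quality instance whose optimal normalized score is $(1-o(1))N$, while a global maximizer of the objective scores at most $N^{1-c}$. All maximizers fail if the penalty never attains its infimum. The failure persists, with other constants, when the maximizer is graded with a kernel narrower by any fixed factor below $\sqrt2$, and this threshold is sharp. In contrast, in logarithmic dimension there is a non-repulsive objective of order $O(\log^2N)$ that nearly solves every equal-quality instance with a near-perfect optimum.

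## 1 Introduction

Quality-diversity (QD) optimization looks for a population of good solutions that behave differently from one another. Hedayatian and Nikolaidis (2026) measure success by the Soft QD Score, the integral of the upper envelope of Gaussian bumps centered at the population's behaviors. Their algorithm, SQUAD, maximizes a lower bound on this score in which pairs of solutions repel each other. The same objective has since been used to train populations of policies and language models (Hedayatian et al., 2026).

SQUAD ignores interactions among three or more solutions, and its authors list this as a limitation. There is good reason to expect that restoring them would help. At equal qualities, the Soft QD Score never decreases when behaviors move apart (Mourtada, 2025), so it is itself a repulsion among all $N$ solutions. One might therefore hope that repulsion among ten or a hundred solutions at a time comes close to it.

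We show that in the worst case it does not. Consider two catalogs of designs. The first is a family tree, in which close relatives share most of their features. The second varies many independent switches. A design in the first catalog has more close neighbors, but they lie in similar directions and compete for the same territory. A design in the second has fewer neighbors, but they surround it. We construct such catalogs so that the first covers far more of the behavior space, although small groups from the second look more spread out to every repulsive penalty.

All of our results concern finite instances in which every solution has the same quality. We make three contributions:

1. For $N$ a large power of two and dimension at least a constant times $\log N$, every repulsive objective of order at most $N^c$ has a maximizer that loses a factor $N^{\Omega(1)}$ on some instance. The even inclusion–exclusion truncations of these orders fail in the same way.
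2. The loss survives narrowing the evaluation kernel by any fixed factor below $\sqrt2$. On instances with a near-perfect optimum, SQUAD already reaches $\sqrt2$, so these higher orders do not improve this factor at all.
3. Without repulsion, order $O(d\log(Nd))$ suffices for any fixed accuracy on instances with a near-perfect optimum. For $d$ a large constant times $\log N$, this separates order $O(d^2)$ from order $2^{\Omega(d)}$.

## 2 Background

An *instance* is a finite set $A\subset\mathbb R^d$ of attainable behaviors, each of quality one. A *population* is a tuple $\boldsymbol\theta=(b_1,\dots,b_N)\in A^N$, with repetitions allowed. Write $\varphi_\sigma$ for the density of $\mathcal N(0,\sigma^2I_d)$ and $G$ for a standard Gaussian vector. We normalize the Soft QD Score so that one solution scores one:

$$S_\sigma(\boldsymbol\theta)=\int_{\mathbb R^d}\max_i\varphi_\sigma(y-b_i)\,dy\in[1,N].$$

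This is monotone and subadditive in the set of behaviors. Splitting the integral over Voronoi cells, with ties broken by index, gives

$$S_\sigma(\boldsymbol\theta)=\sum_{i=1}^N\Pr[\text{member } i\text{ is nearest to } b_i+\sigma G].\tag{1}$$

Thus $S_\sigma/N$ is the best probability of identifying a uniformly chosen member from a noisy observation. It is nonincreasing in $\sigma$ and does not depend on the ambient dimension. We fix the target width at $\sigma=1$, so grading a population by $S_{1/\kappa}$ with $\kappa>1$ is more lenient.

With equal qualities, the SQUAD objective is, up to an additive constant,

$$-\sum_{i<j}\exp\big(-\|b_i-b_j\|^2/\gamma^2\big).\tag{2}$$

## 3 Repulsive Objectives

An **objective of order $k$**, for $2\le k\le N$, has the form

$$F(\boldsymbol\theta)=-\sum_{I\subseteq[N],\,|I|=k}\psi\big((b_i)_{i\in I}\big),$$

where $\psi:(\mathbb R^d)^k\to[0,\infty)$ is symmetric. The penalty $\psi$ may depend on $N$ and $d$, but not on the instance. We call $F$ **repulsive** if

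$$\|y_u-y_v\|\ge\|x_u-x_v\|\ \text{ for all }u,v\quad\Longrightarrow\quad\psi(y)\le\psi(x),$$

and **strict** if $\psi$ does not attain its infimum. No continuity is assumed. A term involving fewer than $k$ members can be divided evenly among the groups that contain them, so sums of lower-order repulsions are included.

The following objectives are strict and repulsive:

- **SQUAD**, with any bandwidth $\gamma$.
- **Geometric-mean overlaps**, $\psi(x)=\exp(-\frac1{2k^2}\sum_{u<v}\|x_u-x_v\|^2)$. The case $k=3$ appears in the error analysis of SQUAD.
- **Minibatch Soft QD**, $\psi(x)=k-S_\sigma(x)$, by Theorem 4.1 of Mourtada (2025). At $k=N$ this is the Soft QD Score itself.
- **Kernel traces** $-\operatorname{tr}K^k$, for a Gaussian kernel matrix $K$. These have the same maximizers as the Vendi Score of integer order $k\ge2$ (Pasarkar and Dieng, 2024).

Our main theorem applies to the whole class.

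**Theorem 1.** *Fix $1\le\kappa<\sqrt2$. There are constants $c,C,n_0>0$ with the following property. Let $N=2^n$ with $n\ge n_0$, let $d\ge Cn$, and let $F$ be repulsive of order $k\le N^c$. Then there is an instance with $2N$ solutions in which*

*(a) some population has $S_1\ge N-N^{1-c}$, and*

*(b) some global maximizer of $F$ has $S_1\le S_{1/\kappa}\le N^{1-c}$.*

*If $F$ is strict, then (b) holds for every global maximizer.*

Appendix A contains the proof. Taking $n=\lfloor d/C\rfloor$ gives a loss of $2^{\Omega(d)}$ at all orders up to $2^{\Omega(d)}$, for populations of size $2^{\Theta(d)}$.

**The instance.** Half of the solutions are leaves of a tree, with nearly $e^{D/4}$ neighbors within squared distance $D$. The leaves share long paths, so their overlaps are strongly correlated and their score is almost perfect. The other half form distant islands, each a binary linear code. They have fewer neighbors at every scale up to the diameter of the tree, yet their score is small. The instance depends on $F$ only through the spacing of these pieces.

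**From pairs to groups.** Neighbor counts would suffice to compare pairwise penalties. For larger groups, we summarize a group of island points by its minimum spanning forest. On the islands, the longest edge of a forest path bounds the distance between its endpoints from below. In the tree, it bounds that distance from above. Repulsion lets us compare the two penalties, and the probability of a forest can be estimated one edge at a time.

**Alternating sums.** The derivation of SQUAD also suggests keeping more terms of inclusion–exclusion:

$$B_k=\sum_{j=1}^k(-1)^{j-1}\Sigma_j,\qquad \Sigma_j=\sum_{|I|=j}\int\min_{i\in I}\varphi_1(y-b_i)\,dy.$$

For even $k$ this is a lower bound on $S_1$. It contains attractive terms, so we treat it separately in Appendix A.5.

**Proposition 2.** *For $\kappa,c,N,d$ as in Theorem 1 and even $2\le k\le N^c$, there is an instance on which (a) holds and every global maximizer of $B_k$ has $S_{1/\kappa}\le N^{1-c}$.*

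## 4 Where the Barrier Ends

Theorem 1 assumes that $\kappa<\sqrt2$ and that the objective is repulsive. Neither assumption can be removed.

**Pairs reach the factor $\sqrt2$.** The next statement is a form of the 3 dB gap between channel capacity and cutoff rate. We claim no novelty for it. Appendix B proves it in order to show that the threshold is exact.

**Proposition 3.** *Let $0\le\delta<1$. If an instance has a population with $S_1\ge(1-\delta)N$, then every global maximizer of (2) with $\gamma^2=4$ has $S_{1/\sqrt2}\ge N^{1-\delta}/3$.*

Under condition (a), this is at least $N/4$ for large $N$.

**Low order suffices without repulsion.** A penalty can do better by checking in which directions the neighbors lie. We attach fixed probe points to each behavior and penalize a solution when others capture too many of its probes.

**Theorem 4.** *Let $0<\eta\le1/8$. For all $N$ and $d$ there is an integer $k=O(\eta^{-4}d\log(Nd/\eta))$ such that, if $k\le N$, some objective of order $k$ has the following property. On every instance that has a population with $S_1\ge(1-\eta^2)N$, every global maximizer has $S_1\ge(1-6\eta)N$.*

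The proof is in Appendix C. This is an existence result: the objective is discontinuous, and we give no efficient way to maximize it.

## 5 Related Work

Hedayatian and Nikolaidis (2026) bound the error of their surrogate on a given population, whereas we study the populations that a surrogate selects. Teo (2026) shows that pairwise approximations can select the wrong plan in multi-robot problems. Linial and Nisan (1990) determine how well intersections of bounded order estimate a union of arbitrary sets. Their lower bounds concern estimation. Ours must use translates of one Gaussian and must handle every population the optimizer could choose. We know of no earlier lower bound for maximizers of general repulsive objectives of growing order.

At equal qualities, the Soft QD Score is a rescaled Wills functional, whose monotonicity in distances is due to Mourtada (2025). Distance monotonicity is also an axiom for diversity measures (Mironov and Prokhorenkova, 2025). Ban et al. (2026) satisfy it with union volumes, which they estimate by the sampling method of Karp et al. (1989). Theorem 1 shows the cost of imposing this axiom on each small group. The probes of Theorem 4 are in the spirit of that sampling method.

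Our ingredients are classical. Random linear codes and the 3 dB gap for orthogonal signals appear in Gallager (1968). The tree encodes a Gaussian branching random walk (Derrida and Spohn, 1988), and comparisons with trees are central to the study of Gaussian suprema (Talagrand, 1987). The spanning-forest summary is single-linkage clustering (Gower and Ross, 1969). The new step is Lemma 4 below, which compares all repulsive penalties at once.

## 6 Conclusion

In high dimensions, repulsion of any order up to a small power of $N$ can lose a polynomial factor of the Soft QD Score. On equal-quality instances with a near-perfect optimum, it needs the same $\sqrt2$ concession in kernel width as pairwise repulsion.

These results have limitations. They are asymptotic, the exponent $c$ is small, and they do not predict performance on low-dimensional benchmarks. They concern global maximizers and do not cover nearest-neighbor truncations or penalties adapted to the instance. It remains open whether the barrier extends to order $N^{1-\varepsilon}$.

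## Appendix A: Proving the Barrier

Since $\kappa^2<2$ and $4\ln2<3$, we can fix $\varepsilon\in(0,1/10)$ and $\Delta$ such that

$$\frac{4\ln2}{(1-2\varepsilon)^2}<\Delta<\min\Big\{3,\frac{8\ln2}{\kappa^2}\Big\}.\tag{3}$$

All constants depend only on $\kappa$, and $n$ is sufficiently large in terms of $\kappa$.

### A.1 A Sparse Set with a Low Score

**Lemma 1.** *There is a constant $\lambda\in(0,1/80]$ and a set $Y_0\subset\mathbb R^{\lfloor n/10\rfloor}$, whose size is a power of two and at most $N^{1/10}$, such that:*

*(i) for every $j\ge0$, each point has at most $N^{-\lambda}2^j$ other points within squared distance $\Delta j$;*

*(ii) $S_{1/\kappa}(Y_0)\le N^{-\lambda}|Y_0|$.*

*Proof.* For $a>0$, put $z=2^{-a^2/\Delta}$ and $p=\Pr[G_1\ge\kappa a/2]$. As $a\to\infty$, we have $p=\exp(-(1+o(1))\kappa^2a^2/8)$. By (3), we can therefore fix $a$ with $z\le p/4$. Let $m=\lfloor n/10\rfloor$ and $r=\lceil pm/(2\ln2)\rceil<m$, so that $e^{pm/2}\le2^r\le2e^{pm/2}$.

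A nonzero word of $\mathbb F_2^m$ lies in the kernel of a uniform $r\times m$ matrix with probability $2^{-r}$. By averaging and passing to a subspace, there is a linear code $\mathcal C$ of dimension $m-r$ with

$$\sum_{x\in\mathcal C\setminus\{0\}}z^{|x|}\le2^{-r}(1+z)^m\le e^{-pm/4},$$

where $|x|$ is the Hamming weight. Set $Y_0=a\,\mathcal C\subset\{0,a\}^m$.

If two points are within squared distance $\Delta j$, their codewords differ by a word $x\in\mathcal C$ with $z^{|x|}\ge2^{-j}$. Each point therefore has at most $2^je^{-pm/4}$ such neighbors. The score of a cube factors over coordinates, so

$$S_{1/\kappa}(Y_0)\le S_{1/\kappa}(\{0,a\}^m)=2^m(1-p)^m\le2e^{-pm/2}|Y_0|.$$

Both claims follow with $\lambda=p/40$. ∎

From now on, set

$$h=\lceil\lambda n/8\rceil,\qquad L=n-h,\qquad D_\ell=\Delta(h+\ell).$$

### A.2 A Dense Set with a High Score

**Lemma 2.** *There is a constant $c_1>0$ and a set $X$ of $N$ distinct points in dimension $O(n)$, indexed by the leaves of a complete binary tree of height $n$, such that:*

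*(i) for $0\le\ell\le L$, the leaves below a node of height $h+\ell$ have squared diameter at most $D_\ell$;*

*(ii) $S_1(X)\ge N-N^{1-c_1}$.*

*Proof.* Give the edges mutually orthogonal vectors. The squared length is $\Delta h/2$ for an edge at a leaf, zero for the other edges below height $h$, and $\Delta/2$ for edges above height $h$. Place each node at the sum of the vectors on its path from the root.

A leaf is then at squared distance $\Delta j/2$ from its ancestor of height $j\ge h$. For distinct leaves $u,v$, let $j(u,v)$ be the least $j\ge h$ at which they share an ancestor. Their squared distance is $\Delta j(u,v)$.

By Johnson and Lindenstrauss (1984), any $M$ Euclidean points can be mapped into dimension $O(\varepsilon^{-2}\log M)$ so that each squared distance is multiplied by a factor in $[1-\varepsilon,1]$. Apply this to all nodes, and let $X=\{x_u\}$ be the images of the leaves. This gives (i).

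For $j\ge h$, let $w_{u,j}$ be the vector from the image of the height-$j$ ancestor of $u$ to $x_u$. Then $\|w_{u,j}\|^2\le\Delta j/2$. Suppose that $x_u+G$ is at least as close to some other $x_v$ as to $x_u$. With $j=j(u,v)$,

$$\langle G,w_{v,j}\rangle-\langle G,w_{u,j}\rangle\ge\tfrac12\|x_v-x_u\|^2\ge(1-\varepsilon)\Delta j/2.$$

Hence either $-\langle G,w_{u,j}\rangle\ge\varepsilon\Delta j/2$ or $\langle G,w_{v,j}\rangle\ge(1-2\varepsilon)\Delta j/2$. For fixed $u$ and $j$, the first event does not depend on $v$, and there are at most $2^j$ events of the second kind. By the Gaussian tail bound, $u$ is misidentified with probability at most

$$\sum_{j=h}^n\Big(e^{-\varepsilon^2\Delta j/4}+2^je^{-(1-2\varepsilon)^2\Delta j/4}\Big).$$

Both terms decay geometrically by (3). Since $h\ge\lambda n/8$, the sum is at most $N^{-c_1}$. Equation (1) gives (ii). ∎

Choose $C$ so that both sets fit in $\mathbb R^d$ whenever $d\ge Cn$. For $R\ge1$, let $Y^R$ consist of $N/|Y_0|$ translates of $Y_0$, called *islands*, at distance at least $R$ from each other and from $X$. We index its $N$ points independently of $R$. The instance is

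$$A_R=X\cup Y^R.$$

A population in $A_R$ is *heavy* if at least $n2^L$ of its members lie in $X$, counted with multiplicity. Otherwise it is *light*. Put $c=\min\{c_1,\lambda/10\}$. By Lemma 1, monotonicity and subadditivity, every light population satisfies

$$S_{1/\kappa}\le nN^{1-\lambda/8}+N^{1-\lambda}\le N^{1-c}.\tag{4}$$

A heavy population may use the tree unevenly, but it always contains a balanced part.

**Lemma 3.** *Every heavy population contains a set $W$ of $2^L$ members with nested partitions $\mathcal P_0,\dots,\mathcal P_L$, in which each block of $\mathcal P_\ell$ has exactly $2^\ell$ members and squared diameter at most $D_\ell$.*

*Proof.* Begin with the members in $X$ as singleton blocks. In round $\ell=1,\dots,L$, pair up the current blocks that lie below the same node of height $h+\ell$, discarding at most one block per node. There are $2^{L-\ell}$ such nodes, so the round discards at most $2^{L-\ell}2^{\ell-1}=2^{L-1}$ members.

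Fewer than $n2^L$ members are discarded in total, so some block $W$ survives all rounds. The blocks from which it was built give the partitions, and Lemma 2(i) bounds their diameters. ∎

### A.3 Comparing Groups Through Forests

Fix a repulsive penalty $\psi$ of order $k\le N^c$. Subtracting a constant, we assume $\inf\psi=0$. A *batch* is an ordered list of $k$ distinct indices of a population. Write $\bar\psi(\boldsymbol\theta)$ for the mean penalty of a uniform batch, so that $F=-\binom Nk\bar\psi$.

Let $\ell_0=\lceil\log_2(2k)\rceil\le L$. A *labeled forest* $T$ is a forest on $[k]$ whose edges carry labels $\ell(e)\in\{\ell_0,\dots,L\}$. We write $|T|$ for its number of edges. For distinct $u,v$ in one component, let $\ell_T(u,v)$ be the largest label on the path between them. A configuration $x\in(\mathbb R^d)^k$ *fits* $T$ if $\|x_u-x_v\|^2\le D_{\ell_T(u,v)}$ for all such pairs. Define

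$$\Psi(T)=\inf\{\psi(x):x\text{ fits }T\},\qquad Q(t)=\sum_T\Psi(T)\prod_{e\in T}\frac{t\,2^{\ell(e)}}N.$$

Coincident points fit every forest, so $\Psi(T)$ is finite. Every configuration fits the edgeless forest, so that forest has $\Psi=0$. Thus $Q$ is a polynomial with nonnegative coefficients and no constant term. It does not depend on $R$.

**Lemma 4.** *Let $t_Y=2^{h+2}N^{-\lambda}$ and $t_X=2^{-h-2}/(k^2n)$. Then*

$$\limsup_{R\to\infty}\bar\psi(Y^R)\le Q(t_Y),$$

*while $\bar\psi(\boldsymbol\theta)\ge Q(t_X)$ for every $R$ and every heavy population $\boldsymbol\theta$.*

*Proof.* **The islands.** We have $N^{-\lambda}2^{h+\ell_0}\le8N^{-3\lambda/4}<1$. By Lemma 1(i), distinct points of an island therefore have squared distance greater than $D_{\ell_0}$. Define their *level* as the largest $\ell\in\{\ell_0,\dots,L\}$ for which their squared distance is at least $D_\ell$.

Each point has at most $2^{h+\ell+1}N^{-\lambda}$ island neighbors at level $\ell$. For $\ell<L$, this follows from Lemma 1(i). For $\ell=L$, the bound equals $2N^{1-\lambda}$, which exceeds the size of an island.

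Given a batch $y$ from $Y^R$, join the positions that lie in the same island and weight each edge by its level. Let $T(y)$ be a minimum spanning forest, with ties broken by a fixed rule. It does not depend on $R$.

If $u,v$ lie in one component, no edge on their path has a label above the level of $y_u,y_v$. Otherwise, exchanging that edge for $uv$ would give a lighter forest. Therefore

$$\|y_u-y_v\|^2\ge D_{\ell_{T(y)}(u,v)}.$$

Positions in different components lie in different islands and are at distance at least $R$. So if $x$ fits $T(y)$ and $R\ge\operatorname{diam}(x)$, repulsion gives $\psi(y)\le\psi(x)$. It follows that

$$\limsup_{R\to\infty}\psi(y)\le\Psi(T(y)).$$

Now fix $T$, root its components, and reveal a uniform batch with parents before children. Each draw is uniform on at least $N/2$ remaining points. For $T(y)=T$ to hold, every child must be at the prescribed level from its parent. Hence

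$$\Pr[T(y)=T]\le\prod_{e\in T}\frac{2^{h+\ell(e)+1}N^{-\lambda}}{N/2}=\prod_{e\in T}\frac{t_Y2^{\ell(e)}}N.$$

Averaging over the finitely many batches proves the first claim.

**A heavy population.** Take $W$ and its partitions from Lemma 3. Say that a batch *contains* $T$ if the endpoints of each edge $e$ lie in a common block of $\mathcal P_{\ell(e)}$. The partitions are nested, so a path with largest label $\ell$ then stays inside one block of $\mathcal P_\ell$. A batch containing $T$ therefore fits $T$ and has penalty at least $\Psi(T)$.

One batch may contain many forests. To control this, let $\omega=1/(k^2n)$. There are at most $n$ labels, so

$$\sum_{|T|\ge1}\omega^{|T|}\le(1+n\omega)^{\binom k2}-1\le e^{1/2}-1<1.$$

Consequently, every batch $x$ satisfies

$$\psi(x)\ge\sum_{|T|\ge1}\omega^{|T|}\,\Psi(T)\,\mathbf 1[x\text{ contains }T].\tag{5}$$

Reveal the non-isolated vertices of $T$, again with parents first. Conditionally on the earlier draws succeeding, a root lands in $W$ with probability at least $(2^L-k)/N\ge2^{-h-1}$. A child joined by label $\ell$ lands in its parent's block of $\mathcal P_\ell$ with probability at least $(2^\ell-k)/N\ge2^{\ell-1}/N$. There are at most $|T|$ such roots, so

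$$\Pr[x\text{ contains }T]\ge\prod_{e\in T}\frac{2^{-h-2}\,2^{\ell(e)}}N.$$

Taking expectations in (5) proves the second claim. ∎

### A.4 Proof of Theorem 1

The population $X$ satisfies (a) by Lemma 2. For (b), note that

$$t_Y/t_X=2^{2h+4}k^2nN^{-\lambda}\le64nN^{-\lambda/2}\le\tfrac12.$$

Hence $Q(t_Y)\le Q(t_X)/2$.

**Case $Q(t_X)>0$.** By Lemma 4, for large $R$ the population $Y^R$ has strictly smaller penalty than every heavy population. All maximizers of $F$ are then light and satisfy (4).

**Case $Q(t_X)=0$.** Now $\Psi(T)=0$ for every $T$, including a spanning star whose labels all equal $\ell_0$. Take $R^2\ge D_{\ell_0}$. Every squared distance in a batch from $Y^R$ is at least $D_{\ell_0}$, so its penalty is at most that of any configuration fitting the star. Its penalty is therefore zero. Thus $Y^R$ is a maximizer, and it satisfies (4). Since $\psi$ attains its infimum here, this case cannot occur when $F$ is strict. ∎

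### A.5 Proof of Proposition 2

We use the same instance $A_R$. For $t>0$, let $\mu(y,t)=\#\{i:\varphi_1(y-b_i)>t\}$. Then $\iint\mu=N$ and $\Sigma_j=\iint\binom\mu j$. For even $k$, the alternating binomial identity gives

$$B_k=S_1-E_k,\qquad E_k=\iint_{\mu\ge1}\binom{\mu-1}k.$$

For integers $\mu\ge1$ we have $\binom{\mu-1}k\le\binom\mu k\le(k+1)\binom{\mu-1}k+1$. Therefore

$$-\Sigma_k\le B_k\le N-\frac{\Sigma_k-N}{k+1}.\tag{6}$$

**The islands.** Each overlap integral is at most one, and those involving two islands vanish as $R\to\infty$. At most $N^{1+(k-1)/10}$ groups lie within a single island. For large $R$, (6) gives $B_k(Y^R)\ge-N^{1+(k-1)/10}-1$.

**A heavy population.** At least $N^{0.99}$ members lie in $X$, whose squared diameter is at most $3n$. Each pair of them has overlap at least $2\Pr[G_1\ge\sqrt{3n}/2]\ge N^{-0.55}$. Hence $\Sigma_2\ge N^{1.4}$.

Under the probability measure $\mu\,dy\,dt/N$, the mean of $\mu-1$ is $2\Sigma_2/N\ge2N^{0.4}$. Apply Jensen's inequality to the convex lower bound $\binom xj\ge((x-j)_+/j)^j$. Since $k\le N^{0.01}$,

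$$\Sigma_k=\frac Nk\,\mathbb E\binom{\mu-1}{k-1}\ge\frac Nk\Big(\frac{N^{0.4}}k\Big)^{k-1}\ge N^{1+0.3(k-1)}.$$

By (6), $B_k\le-2N^{1+(k-1)/10}<B_k(Y^R)$. Every maximizer is therefore light, and (4) applies. ∎

## Appendix B: Sharpness of the Factor $\sqrt2$

We prove Proposition 3. Let $(b_1,\dots,b_N)$ have $S_1\ge(1-\delta)N$. For a uniform index $U$, put $\mathcal I=I(U;b_U+G)$. By (1) and Fano's inequality, $\mathcal I\ge(1-\delta)\ln N-\ln2$.

**An information bound.** We claim that any coupling $(U,V)$ of two uniform indices satisfies

$$\mathcal I\le I(U;V)+\tfrac14\mathbb E\|b_U-b_V\|^2.\tag{7}$$

Let $O_t=tb_U+\beta_t$, where $\beta$ is an independent standard Brownian motion. Put $\hat b_t=\mathbb E[b_U\mid V,O_{[0,t]}]$ and $J=I(U;O_{[0,1]}\mid V)$. We apply two filtering theorems for bounded signals, conditionally on $V$:

- The process $O_t-\int_0^t\hat b_s\,ds$ is a standard Brownian motion (Fujisaki et al., 1972).
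- $J=\frac12\int_0^1\mathbb E\|b_U-\hat b_t\|^2dt$ (Duncan, 1970).

Thus $Z=O_1-\int_0^1\hat b_t\,dt$ is a standard Gaussian independent of $V$. Data processing gives $I(U;Z\mid V)\le J$, and

$$\mathbb E\langle Z,b_U-b_V\rangle=\int_0^1\mathbb E\langle b_U-\hat b_t,b_U\rangle\,dt=2J.$$

Apply the Gibbs variational inequality with the law of $U$ given $(V,Z)$:

$$\begin{aligned}\mathcal I&=-\mathbb E\ln\frac1N\sum_u e^{\langle Z,b_u-b_V\rangle-\|b_u-b_V\|^2/2}\\&\le I(U;V,Z)-2J+\tfrac12\mathbb E\|b_U-b_V\|^2\\&\le I(U;V)-J+\tfrac12\mathbb E\|b_U-b_V\|^2.\end{aligned}$$

The chain rule also gives $\mathcal I=I(U;O_1)\le I(U;V)+J$. Averaging the two bounds proves (7).

**A population with small penalty.** Let $K_{ij}=e^{-\|b_i-b_j\|^2/4}$. The function $\frac12w^\top Kw-\sum_i\ln w_i$ attains a minimum on $(0,\infty)^N$, and there $w_i(Kw)_i=1$ for all $i$. So $w_iw_jK_{ij}/N$ is a coupling of uniform indices. Substituting it into (7) gives

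$$\mathcal I\le\ln N+\frac2N\sum_i\ln w_i\le\ln\frac{(\sum_iw_i)^2}N.$$

The distribution $\nu=w/\sum_iw_i$ therefore satisfies $\nu^\top K\nu=N/(\sum_iw_i)^2\le2N^{\delta-1}$. For $N$ independent draws from $\nu$, the expected sum of all kernel entries is at most $N+2N^{1+\delta}$. Hence the kernel matrix $K'$ of any maximizer $(b'_i)$ of (2) has $\sum_{i,j}K'_{ij}\le3N^{1+\delta}$.

**From penalty to score.** Put $g_i=\varphi_{1/\sqrt2}(\cdot-b'_i)$, so that $\int\sqrt{g_ig_j}=K'_{ij}$. By Cauchy–Schwarz,

$$N=\int\sum_ig_i\le\int\sqrt{\max_ig_i}\,\sum_i\sqrt{g_i}\le\Big(S_{1/\sqrt2}\sum_{i,j}K'_{ij}\Big)^{1/2}.$$

Thus $S_{1/\sqrt2}\ge N^{1-\delta}/3$. ∎

## Appendix C: A Low-Order Objective Without Repulsion

We prove Theorem 4. Set $g=\eta^2/\sqrt d$ and $\rho=\sqrt d/\eta$. Round each behavior to a nearest point of $g\mathbb Z^d$ by a fixed rule. This moves it by at most $\eta^2/2$. Since $\|\varphi_1(\cdot-b)-\varphi_1(\cdot-b')\|_1\le\|b-b'\|$, rounding changes $S_1$ by at most $\eta^2N/2$.

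**Choosing the probes.** Let $V$ be a finite set of grid points and $v\in V$. An offset $\xi$ is *good* for $(v,V)$ if $\|\xi\|\le\rho$ and $v$ is the unique point of $V$ nearest to $v+\xi$. Let $q(V)=\sum_{v\in V}\Pr[G\text{ is good for }(v,V)]$. By (1) and Markov's inequality,

$$S_1(V)-\eta^2|V|\le q(V)\le S_1(V).$$

Put $P=\lfloor4\rho N/g\rfloor+1$ and $s=\lceil\eta^{-4}d\ln(2P)\rceil$. For each residue class of the grid modulo $Pg\mathbb Z^d$, draw $s$ independent standard Gaussian offsets. These are the *probes* of every point in that class. Let $\hat q(V)$ be the total number of good probes of points in $V$, divided by $s$. We claim that, with positive probability,

$$|\hat q(V)-q(V)|\le\eta^2|V|\quad\text{whenever }|V|\le N.\tag{8}$$

Only points within distance $2\rho$ of $v$ can spoil an offset of norm at most $\rho$. Both $q$ and $\hat q$ are therefore additive over the components of the graph that joins points at distance at most $2\rho$. It suffices to treat connected sets.

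A connected set of size $j\le N$ has diameter at most $2\rho N$. Its points lie in distinct residue classes, so its $sj$ probes are independent. Up to translation by $Pg\mathbb Z^d$, there are at most $P^{dj}$ such sets. By Hoeffding's inequality, (8) fails with probability at most

$$\sum_{j\ge1}2P^{dj}e^{-2\eta^4sj}\le2\sum_{j\ge1}4^{-j}<1.$$

Fix probes that satisfy (8).

**The objective.** Call $v$ *crowded* in $V$ if more than $\eta s$ of its probes are not good. Let $k=s+1$. For a group $x$ of $k$ behaviors with rounded set $V_x$, define

$$\psi(x)=N\cdot\mathbf 1[\text{some point is crowded in }V_x]+\frac{\#\{u<v:\ x_u,x_v\text{ round to the same point}\}}{\binom{N-2}{k-2}}.$$

Removing points never spoils a probe, and one other point suffices to witness each spoiled probe. A rounded population therefore has a crowded point if and only if one of its groups does. Summed over all groups, the second term counts the pairs of members that round to the same point.

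**A population with small penalty.** Suppose some population has $S_1\ge(1-\eta^2)N$. Its rounded set $V$ has $\hat q(V)\ge(1-4\eta^2)N$. Let $V'$ be the set of its uncrowded points. Then

$$\hat q(V)\le|V'|+(1-\eta)(N-|V'|),$$

so $|V'|\ge(1-4\eta)N\ge N/2$. Keep one solution for each point of $V'$, and repeat $N-|V'|$ of them once. The resulting population has no crowded point and total penalty at most $4\eta N$.

**From penalty to score.** Every maximizer thus has penalty at most $4\eta N<N$. Its rounded set has at least $(1-4\eta)N$ points, none of them crowded, so $\hat q\ge(1-5\eta)N$. Applying (8) and undoing the rounding gives

$$S_1\ge\big(1-5\eta-\tfrac32\eta^2\big)N\ge(1-6\eta)N.\qquad∎$$
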